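\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE \bf Routing alone attains the optimal forecast-free ratio $\ee/(\ee-1)$ in single origin-destination kinematic-wave networks without spillback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case loss of travel time caused by not knowing future demand. The network has one origin, one destination and arbitrary topology. It is known to the operator and initially empty. Its links carry kinematic waves with concave, nondecreasing, bounded flow-density functions, so queues do not spill back. We prove that some causal routing policy keeps the total travel time within a factor $\ee/(\ee-1)\approx1.582$ of the clairvoyant dynamic optimum, for every demand of finite duration. The policy sets only turning ratios and needs no spare capacity. If the demand becomes constant below capacity, the total latency converges to its socially optimal value. No smaller factor is possible, even with metering, speed limits and randomization. On acyclic networks, centrally computed tolls induce the policy when drivers make logit choices at each junction without inertia. Finally, if the cost must be within a factor $1+\varepsilon$ of optimal on a given forecast, the best worst-case factor is $1/(2\varepsilon)+O(1)$.
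\end{abstract}

\section{INTRODUCTION}
Feedback is attractive in road pricing because the operator does not know the demand. Marginal cost tolls make the social optimum an equilibrium at every constant demand \cite{Beckmann}. Building on \cite{ComoSavla}, Maggistro and Como \cite{MC,CM} studied these tolls with the traffic dynamics in the loop. They showed that, when path preferences evolve slowly, the flows approach a neighbourhood of the social optimum. They examined the transient numerically, comparing feedback tolls with tolls computed from a known demand.

These guarantees concern a constant demand and the limit of large times. A rush hour, however, consists entirely of transient. The benchmark is then the dynamic social optimum, computed by a planner who sees the whole demand profile in advance. We ask how close feedback can come to it. We also ask whether it is enough to influence route choices, as tolls do, or whether vehicles must be held back by ramp meters and speed limits. The difficulty is that the demand may use all the capacity of the fast routes. One misrouted platoon in front of a saturated bottleneck then delays all the traffic behind it.

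In this paper we answer both questions for a known, initially empty network with one origin and one destination. Links follow the kinematic-wave model with concave, nondecreasing, bounded flow-density functions. The link dynamics of \cite{MC} are the one-cell discretization of this model and have the same steady states. Our results do not cover that discretization, and our policy is not decentralized.

The main result is that the best factor that can be guaranteed on all such networks is exactly $\ee/(\ee-1)$. Turning ratios alone attain it, and holding vehicles back cannot improve it. The same policy achieves the socially optimal total latency in the limit whenever the demand settles below capacity. On acyclic networks it can be induced by tolls, provided that drivers respond at once by a logit rule. We also determine, up to an additive constant, how the worst-case factor grows when the operator relies on a forecast.

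The dynamic optimum for a known demand has a long history \cite{Merchant,Zil,CLS}. With constant transit times it is an earliest arrival flow \cite{FF,Gale,BS,Zheng}. Tolls that enforce a known dynamic flow are constructed in \cite{FO,GHS}. For unknown demand, Jalota et al.\ \cite{Jalota} consider discrete users and hard limits on link occupancy. They show that deterministic policies have unbounded ratio already on three parallel links.

Our proof passes through a scalar problem that is known as speed scaling. There, Bansal, Chan and Pruhs \cite{BCP} obtained the factor $2$ in a more general weighted setting. The exponential weights that we use come from the ski rental and acknowledgement problems \cite{KMMO,KKR}. Our lower bounds embed ski rental, whose trade-off with forecasts was found in \cite{PSK,WZ}. What has to be shown is that no network is harder than this simplest case, even when vehicles cannot be stopped.

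Section \ref{sec:model} presents the model and Section \ref{sec:main} the results. Section \ref{sec:routing} turns a fictitious departure schedule into a causal routing policy. Section \ref{sec:perf} constructs the schedules and proves the lower bounds. Section \ref{sec:end} lists open questions.

\subsection{Notation}
The symbols $\wedge$ and $\vee$ denote minimum and maximum, entrywise for vectors, and $x_+=x\vee0$. An inequality between a vector and a scalar is meant for all entries. A dot denotes a time derivative. For convex or concave functions, a prime denotes the right derivative. For $\zeta>0$ we put
$$\rho_\zeta=\frac{1}{1-\ee^{-\zeta}},\qquad \rho=\rho_1=\frac{\ee}{\ee-1}.$$

\section{MODEL DESCRIPTION}\label{sec:model}
\subsection{Network characteristics}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multigraph, possibly with cycles, in which link $i$ goes from node $\theta_i$ to node $\kappa_i$. Every node and link lies on a simple path from the origin $o$ to the destination $d\ne o$. In particular, no link enters $o$ or leaves $d$.

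Link $i$ has a flow-density function $\mu_i:\mathbb R_+\to\mathbb R_+$ that is concave, nondecreasing and bounded, with $\mu_i(0)=0$ and $0<\mu_i'(0)<\infty$. Its capacity is $C_i=\sup\mu_i$ and its free-flow time is $\tau_i=1/\mu_i'(0)$. Its delay at a steady flow $f>0$ is
$$T_i(f)=\min\{x:\mu_i(x)\ge f\}/f,$$
with $\min\emptyset=+\infty$ and $T_i(0)=\tau_i$. The total latency of the static social optimum at throughput $r\geq0$ is
$$L(r)=\min\Big\{\sum_i f_iT_i(f_i): f\text{ an $o$-$d$ flow of value }r\Big\}.$$
Let $C$ be the min-cut capacity and $\tau>0$ the least free-flow time of an $o$-$d$ path. Then $L$ is convex, lower semicontinuous, finite on $[0,C)$ and infinite above $C$, with $L(0)=0$ and $L'(0)=\tau$.

The convex conjugates of $fT_i(f)$ and of $L$ are
$$g_i(p)=\sup_{x\ge0}\{p\mu_i(x)-x\},\quad \Phi(p)=\sup_{r\ge0}\{pr-L(r)\}.$$
Both are nondecreasing on $\mathbb R$. The function $g_i$ is $C_i$-Lipschitz and vanishes exactly for $p\le\tau_i$. The function $\Phi$ vanishes exactly for $p\le\tau$, and $\Phi'(p)\uparrow C$ as $p\to\infty$. By conjugacy,
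\begin{equation}\label{eq:L}
L(r)=\int_0^\infty\big(r-\Phi'(p)\big)_+\,dp .
\end{equation}

\subsection{Demand, routing and traffic dynamics}
A \emph{demand} is a locally bounded measurable inflow rate $\lambda\ge0$ at the origin that vanishes for $t<0$. We identify it with $A(t)=\int_0^t\lambda$. It is \emph{finite} if $\lambda$ has bounded support, and then $m=A(\infty)$ denotes its total mass. The rate may exceed $C$.

Let $U_i(t)$ and $D_i(t)$ count the vehicles that have entered and left link $i$ by time $t$. Put $I_o=A$ and $I_v=\sum_{\kappa_i=v}D_i$ for $v\neq o$. A \emph{trajectory} is a family of nondecreasing, locally Lipschitz counts that vanish for $t\le0$ and satisfy
\begin{align}
D_i(t)&=\min_{s\in\mathbb R}\{U_i(s)+g_i(t-s)\},&& i\in\mathcal E,\label{eq:link}\\
\textstyle\sum_{\theta_i=v}U_i(t)&=I_v(t),&& v\ne d.\label{eq:node}
\end{align}
Equation \eqref{eq:link} is the Lax--Hopf formula for a conservation law with flux $\mu_i$ on a road of unit length, with excess inflow queueing at its entrance \cite{Daganzo,BH}. The choice $\mu_i(x)=(x/\tau_i)\wedge C_i$ gives the point queue.

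The count $D_i$ is $C_i$-Lipschitz, and the minimum in \eqref{eq:link} is attained at some $s\le t-\tau_i$. Hence the demand and the turning ratios $G_i=\dot U_i/\dot I_{\theta_i}$ determine the trajectory, in steps of length $\min_i\tau_i$. These ratios are the only control.

A \emph{relaxed trajectory} satisfies \eqref{eq:link} and \eqref{eq:node} with $\le$ in place of $=$. This allows vehicles to be held back, as with metering or speed limits. In both cases $N=I_d$ counts the arrivals, and the total travel time is
$$J=\int_0^\infty\big(A(t)-N(t)\big)\,dt .$$

\section{MAIN RESULTS}\label{sec:main}
All statements refer to the model of Section \ref{sec:model}.

\begin{Definition}(Dynamic social optimum).
For a finite demand, $J^*$ is the infimum of $J$ over all relaxed trajectories.
\end{Definition}

\begin{Definition}(Causal policy).
A policy assigns a trajectory to every demand. It is causal if, whenever two demands agree up to a time $t$, their trajectories agree up to time $t$.
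\end{Definition}

Thus the benchmark knows the future and may hold vehicles back, while a causal policy does neither.

\begin{Theorem}\label{th:main}
On every network there is a causal policy with both of the following properties.
\begin{enumerate}
\item[(i)] For every finite demand,
$$J\le\frac{\ee}{\ee-1}\,J^*.$$
\item[(ii)] If $\lambda(t)=\bar\lambda\in(0,C)$ for all large $t$, then the number of vehicles in the network, $A(t)-N(t)$, converges to $L(\bar\lambda)$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{th:lower}
For every $R<\ee/(\ee-1)$ there is a network of two parallel links on which no causal policy has $J\le RJ^*$ for all finite demands. This remains true if the policy may use relaxed trajectories and may randomize, with $J$ replaced by its expectation.
\end{Theorem}

The policy of Theorem \ref{th:main} is a limit of receding-horizon schemes. We make no claim about the cost of computing it.

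We next let the drivers choose. A driver who reaches node $v$ at time $t$ selects a $v$-$d$ path $q$ with probability proportional to
\begin{equation}\label{eq:logit}
\exp\Big(-\beta\sum_{i\in q}\big(l_i(t)+w_i(t)\big)\Big)
\end{equation}
and takes its first link. Here $w_i(t)\in[0,+\infty]$ is the toll and $l_i(t)\geq0$ is any finite causal estimate of the link delay. The operator knows $l(t)$ and $\beta>0$. This is the logit rule of \cite{MC}, applied at each junction and without inertia.

\begin{Corollary}\label{cor:tolls}
If $\mathcal G$ is acyclic and drivers follow \eqref{eq:logit}, there are causal nonnegative tolls under which (i) and (ii) of Theorem \ref{th:main} hold. No causal tolls guarantee a smaller factor on all acyclic networks.
\end{Corollary}
\begin{proof}
We invert the logit rule, as in the static case \cite{Yang}. Let $G_i(t)$ be the turning ratios of the policy. Compute them from left derivatives, and take them uniform at nodes where they are undefined. They are then causal functions of the demand. Let $n_v$ be the largest number of links on a $v$-$d$ path, let $\bar l=\max_il_i$, and set
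$$w_i=(n_{\theta_i}-n_{\kappa_i})\,\bar l-l_i-\beta^{-1}\log G_i\ \ge 0 .$$
The weight \eqref{eq:logit} becomes $\exp(-\beta n_v\bar l)\prod_{i\in q}G_i$. From any node, these products sum to one over the paths to $d$. So link $i$ is taken with probability $G_i$, and the closed loop reproduces the policy. The last claim follows from Theorem \ref{th:lower}, since causal tolls define a causal policy.
\end{proof}

The last result compares pure feedback with control based on a forecast. On acyclic networks, its policy can be induced by tolls in the same way.

\begin{Theorem}\label{th:forecast}
Let $\zeta\in(0,1]$.
\begin{enumerate}
\item[(i)] For every network and every finite demand $\hat A$, some causal policy has $J\le\zeta\rho_\zeta J^*$ on $\hat A$ and $J\le(1+\zeta)\rho_\zeta J^*$ on all finite demands.
\item[(ii)] Statement (i) is false if $(1+\zeta)\rho_\zeta$ is replaced by any $R<\rho_\zeta$.
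\end{enumerate}
\end{Theorem}

The two bounds differ by $\zeta\rho_\zeta<1.6$. If we write $\zeta\rho_\zeta=1+\varepsilon$, both are $1/(2\varepsilon)+O(1)$ as $\varepsilon\to0$.

\begin{Remark}\label{rem:limits}
No network-independent factor exists with two origins. Nor does one exist if the routing reacts only to link outflows, which are the quantities fed back in \cite{MC}. Section \ref{sec:lower} gives both examples.
\end{Remark}

\section{FROM SCHEDULES TO CAUSAL ROUTING}\label{sec:routing}
The policy always plans as if the network were about to be saturated. We show that such a plan can be revised for any demand that actually arrives. We first need to know which arrival curves can still be achieved from a given state.

\subsection{Continuation of a trajectory}
A \emph{cut} is a vector of times $\alpha\in\mathbb R^{\mathcal V}$. Put $K(\alpha)=\sum_ig_i(\alpha_{\kappa_i}-\alpha_{\theta_i})$. As in \cite{FF},
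\begin{equation}\label{eq:dual}
\Phi(t-s)=\min\{K(\alpha):\alpha_o=s,\ \alpha_d=t\},
\end{equation}
and some minimizer has all its entries between $s$ and $t$. Indeed, projecting the entries onto that interval does not increase $K$, so such a minimizer exists. The Fenchel--Young inequality gives $\le$ in \eqref{eq:dual}. At a minimizer, suitable subgradients of the $g_i$ are conserved at the inner nodes. They form an $o$-$d$ flow for which Fenchel--Young is tight.

Summing $D_i(\alpha_{\kappa_i})\le U_i(\alpha_{\theta_i})+g_i(\alpha_{\kappa_i}-\alpha_{\theta_i})$ over the links shows that every relaxed trajectory satisfies
\begin{equation}\label{eq:cutbound}
N(t)\le A(s)+\Phi(t-s)\qquad\text{for all }s,t .
\end{equation}

Now fix a trajectory up to a time $t_0\ge0$. For $s,t\ge t_0$ and $\alpha\ge t_0$, define
\begin{align*}
\phi_i(s,t)&=\min_{q\le s}\{U_i(q\wedge t_0)+g_i(t-q)\}-D_i(t_0),\\
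K_{t_0}(\alpha)&=N(t_0)+\sum_i\phi_i(\alpha_{\theta_i},\alpha_{\kappa_i}).
\end{align*}
The function $\phi_i$ is nonincreasing in $s$, nondecreasing in $t$ and $C_i$-Lipschitz in each variable. Also $\phi_i(s,t_0)=0$ and $K_0=K$. We shall use two exchange inequalities:
\begin{multline}\label{eq:sub}
\phi_i(s\wedge s',t\wedge t')+\phi_i(s\vee s',t\vee t')\\ \le\phi_i(s,t)+\phi_i(s',t'),
\end{multline}
\begin{multline}\label{eq:mixed}
\phi_i(s\wedge s',t\wedge t')+g_i\big((t\vee t')-(s\vee s')\big)\\ \le\phi_i(s,t)+g_i(t'-s').
\end{multline}
Both follow from the convexity of $g_i$, which gives
\begin{multline*}
g_i\big((t\wedge t')-(q\wedge q')\big)+g_i\big((t\vee t')-(q\vee q')\big)\\ \le g_i(t-q)+g_i(t'-q').
\end{multline*}
For \eqref{eq:sub}, let $q$ and $q'$ attain $\phi_i(s,t)$ and $\phi_i(s',t')$. For \eqref{eq:mixed}, keep this $q$, take $q'=s'$, and use that $U_i$ and $g_i$ are nondecreasing.

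The next lemma is the form of the classical earliest arrival theorem \cite{Gale,BS} that we need. Its proof uses the Monge property \cite{Hoffman} and the monotonicity of routing by counts \cite{BF}.

\begin{Lemma}\label{lem:cont}
Let $A$ be a demand that is consistent with a given trajectory up to time $t_0$, and let $P:[t_0,\infty)\to\mathbb R$. The trajectory can be continued under $A$ with $N\ge P$ on $[t_0,\infty)$ if and only if
\begin{equation}\label{eq:cond}
P(\alpha_d)\le A(\alpha_o)-A(t_0)+K_{t_0}(\alpha)\quad\text{for all }\alpha\ge t_0 .
\end{equation}
\end{Lemma}
\begin{proof}
For $q\le s$ and $s\ge t_0$ we have $U_i(q)\le U_i(q\wedge t_0)+U_i(s)-U_i(t_0)$. So every continuation satisfies
$$D_i(t)-D_i(t_0)\le U_i(s)-U_i(t_0)+\phi_i(s,t).$$
Summing along a cut proves necessity. For sufficiency we first allow holding, and then remove it.

\emph{Step 1.} Let $X$ be the set of families $(u_i,y_i)_{i\in\mathcal E}$ of nondecreasing $C_i$-Lipschitz functions on $[t_0,\infty)$ that vanish at $t_0$ and satisfy
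$$y_i(t)\le u_i(s)+\phi_i(s,t)\qquad\text{for all }s,t\ge t_0 .$$
This set is nonempty, convex, and compact for locally uniform convergence. Put $c_o=A-A(t_0)$, $c_d=-(P-N(t_0))_+$ and $c_v=0$ at the other nodes. Define the surplus
$$z_v=c_v+\sum_{\kappa_i=v}y_i-\sum_{\theta_i=v}u_i .$$
Since $c_o$ and the $\phi_i$ are nonnegative, \eqref{eq:cond} gives
\begin{equation}\label{eq:cond2}
\sum_vc_v(\alpha_v)+\sum_i\phi_i(\alpha_{\theta_i},\alpha_{\kappa_i})\ge0 .
\end{equation}
The cut $\alpha\equiv t_0$ shows that $c_d(t_0)=0$. Hence $z_v(t_0)=0$ for all $v$.

We claim that some point of $X$ has $z_v(t)\ge0$ for all $v$ and $t$. Suppose not. By compactness, finitely many of these constraints are already infeasible. By strict separation, a nonnegative combination of the corresponding values $z_v(t)$ has a negative maximum on $X$. We may take its coefficients rational, and hence integer.

At each node, list the times that occur, with multiplicity and in increasing order. Prepend copies of $t_0$ so that all lists start at $t_0$ and have a common length $n$. This yields cuts $\alpha^1\le\dots\le\alpha^n$, with $\alpha^1\equiv t_0$, such that
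\begin{equation}\label{eq:sep}
\sum_{j=1}^n\sum_vz_v(\alpha^j_v)<0\qquad\text{on }X.
\end{equation}

Fix a link $i$ and write $s_j=\alpha^j_{\theta_i}$ and $t_j=\alpha^j_{\kappa_i}$. Define $\pi_1=0$ and
\begin{align*}
\pi_{j+1}&=\pi_j+\phi_i(s_j,t_j)-\phi_i(s_{j+1},t_j),\\
y_i(t)&=\min_j\{\pi_j+\phi_i(s_j,t)\},\\
u_i(s)&=\sup_{t\ge t_0}\{y_i(t)-\phi_i(s,t)\}.
\end{align*}
By \eqref{eq:sub}, the sequence $j\mapsto\pi_j+\phi_i(s_j,t_k)$ is nonincreasing up to $j=k$ and nondecreasing afterwards. Therefore $y_i(t_k)=\pi_k+\phi_i(s_k,t_k)$ and $u_i(s_k)=\pi_k$. The case $k=1$ shows that both functions vanish at $t_0$. They inherit monotonicity and the Lipschitz bound from $\phi_i$, so they define a point of $X$. At this point the sum in \eqref{eq:sep} is the sum of the left sides of \eqref{eq:cond2} over the cuts $\alpha^j$. It is thus nonnegative, a contradiction.

\emph{Step 2.} Take a point of $X$ with $z_v\ge0$ for all $v$. For $v\ne d$, put $Y_v=\sum_{\theta_i=v}u_i$. Since the $u_i$ are nondecreasing, there are nondecreasing functions $\Gamma_i$ on $\mathbb R_+$ with
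$$\Gamma_i(Y_{\theta_i}(t))=u_i(t),\qquad \sum_{\theta_i=v}\Gamma_i(x)=x .$$
Beyond the range of $Y_v$, we assign all further increments to one outgoing link. Continue the trajectory by \eqref{eq:link} and
$$U_i(t)=U_i(t_0)+\Gamma_i\big(I_{\theta_i}(t)-I_{\theta_i}(t_0)\big).$$
This defines it in steps of length $\min_i\tau_i$, and \eqref{eq:node} holds.

Suppose that $U_i-U_i(t_0)\ge u_i$ on $[t_0,t']$ for all $i$, as is true for $t'=t_0$. Let $t_0\le t\le t'+\min_i\tau_i$. The minimum in \eqref{eq:link} is attained at some $q\le t'$. With $s=q\vee t_0$ we obtain
$$D_i(t)-D_i(t_0)\ge u_i(s)+\phi_i(s,t)\ge y_i(t).$$
Now $z_v\ge0$ gives $I_v(t)-I_v(t_0)\ge Y_v(t)$, and so $U_i(t)-U_i(t_0)\ge u_i(t)$. By induction these inequalities hold for all $t\geq t_0$. Finally, $z_d\ge0$ gives $N\ge P$.
\end{proof}

\subsection{Schedules}
Label the vehicles by $n\in A(\mathbb R)$. Vehicle $n$ enters at time
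$$a(n)=\min\{t\ge0:A(t)\ge n\}.$$
The function $a$ is strictly increasing and left-continuous. The \emph{count} of an increasing function $b$ of the label is $B(t)=|\{n:b(n)\le t\}|$, where $|\cdot|$ is Lebesgue measure. The count of $a$ is $A$.

A \emph{schedule} is a real function $b\ge a$ with $b(n')-b(n)\ge(n'-n)/C$ for $n'\geq n$. Its count is $C$-Lipschitz and satisfies $B\le A$ and $B(b(n))=n$. A rule that assigns a schedule to every demand is \emph{prompt} if $b(n)$ depends only on the restriction of $a$ to $[0,n]$. A schedule serves only for accounting: vehicle $n$ still enters at time $a(n)$.

Put $\Psi(p)=\Phi(p+\tau)$. For a headway $\gamma>0$, let
\begin{equation}\label{eq:E}
E(\gamma)=\sup_{p\ge0}\{p-\gamma\Psi(p)\}=\gamma L(1/\gamma)-\tau .
\end{equation}
This is the mean delay in excess of $\tau$ at the static optimum of throughput $1/\gamma$. The function $E$ is nonincreasing and lower semicontinuous. It is infinite below $1/C$, finite and continuous above $1/C$, and tends to $0$ at infinity.

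For a schedule of a finite demand, set
\begin{equation}\label{eq:Lambda}
\Lambda(b)=\int_0^mE(b'(n))\,dn=\int_0^\infty L(\dot B(t))\,dt-\tau m .
\end{equation}
The two expressions agree because $dB$ is the image of $dn$ under $b$, and $\dot B(b(n))\,b'(n)=1$ for almost every $n$.

\begin{Proposition}\label{prop:red}
For every prompt rule there is a causal policy such that, for every demand and all $t\ge0$,
\begin{equation}\label{eq:P}
N(t)\ge P(t):=\int_0^\infty\dot B(s)\wedge\Phi'(t-s)\,ds .
\end{equation}
In particular, for every finite demand,
\begin{equation}\label{eq:cost}
J\le\tau m+\int_0^m(b-a)\,dn+\Lambda(b).
\end{equation}
\end{Proposition}
\begin{proof}
\emph{Step 1: a policy with a short preview.} Fix $\delta>0$. Let $t_k=k\delta$ and $h_k=t_k\vee b(A(t_k))$. The $h_k$ are nondecreasing and $B(h_k)=A(t_k)$. By promptness, the demand up to $t_k$ determines $h_k$ and the restriction of $B$ to $[0,h_k]$. Let $r_k$ equal $\dot B$ up to $h_k$ and $C$ afterwards, and put
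$$P_k(t)=\int_0^\infty r_k(s)\wedge\Phi'(t-s)\,ds\ \ge P(t).$$
We construct the trajectory up to $t_k$, by induction on $k$, so that
\begin{equation}\label{eq:inv}
K_{t_k}(\alpha)\ge P_k(\alpha_d)\quad\text{if }\alpha\ge t_k\text{ and }\alpha_o=h_k .
\end{equation}
For $k=0$ this is \eqref{eq:dual}, because $P_0(t)=\Phi(t-h_0)$.

Assume \eqref{eq:inv}. Take any cut $\alpha\ge t_k$, and write $t=\alpha_d$ and $s=\alpha_o\vee h_k$. Let $\tilde\alpha$ be $\alpha$ with its origin entry replaced by $s$. No link enters $o$, so $K_{t_k}(\tilde\alpha)\le K_{t_k}(\alpha)$. Let $\sigma\ge t_k$ be a minimizer in \eqref{eq:dual} with $\sigma_o=h_k$ and $\sigma_d=t$. Summing \eqref{eq:mixed} over the links, and then using \eqref{eq:inv} and \eqref{eq:dual}, we get
\begin{align}
K_{t_k}(\alpha)+\Phi(t-h_k)&\ge K_{t_k}(\tilde\alpha\wedge\sigma)+K(\tilde\alpha\vee\sigma)\nonumber\\
&\ge P_k(t)+\Phi(t-s).\label{eq:uncross}
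\end{align}
Splitting the integral that defines $P_{k+1}$ at $h_k$ and at $s$ gives
$$P_{k+1}(t)\le P_k(t)-\Phi(t-h_k)+\int_{h_k}^sr_{k+1}+\Phi(t-s).$$
Together with \eqref{eq:uncross}, this yields
\begin{equation}\label{eq:step}
P_{k+1}(t)\le K_{t_k}(\alpha)+\int_{h_k}^sr_{k+1}.
\end{equation}

Consider the fictitious demand
$$\tilde A(q)=A(q\wedge t_{k+1})+C(q-h_{k+1})_+ .$$
It satisfies $\tilde A(q)\ge\int_0^qr_{k+1}$ for all $q\geq0$. Since $\int_0^{h_k}r_{k+1}=\tilde A(t_k)$, the integral in \eqref{eq:step} is at most $\tilde A(\alpha_o)-\tilde A(t_k)$. By Lemma \ref{lem:cont}, the trajectory can be continued under $\tilde A$ with $N\ge P_{k+1}$.

We keep this continuation on $[t_k,t_{k+1}]$, where $\tilde A=A$. Apply the necessity part of the lemma to it at time $t_{k+1}$. As $\tilde A(h_{k+1})=\tilde A(t_{k+1})$, we obtain \eqref{eq:inv} for $k+1$.

Choose each continuation as a fixed function of the past trajectory, $\tilde A$ and $P_{k+1}$. The resulting policy satisfies \eqref{eq:P}. Its trajectory up to any time $t$ depends only on the demand up to $t+\delta$.

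\emph{Step 2: removing the preview.} For a fixed demand, trajectories are uniformly Lipschitz on bounded intervals. Those that satisfy \eqref{eq:P} therefore form a compact set for locally uniform convergence. By Tychonoff's theorem, the policies that satisfy \eqref{eq:P} form a compact set. Among them, those with preview at most $\delta$ form a closed subset, which is nonempty by Step 1. These subsets are nested, so they have a common element. It is causal, because trajectories are continuous.

\emph{Step 3: the cost.} By \eqref{eq:P},
\begin{multline}\label{eq:content}
A(t)-N(t)\le A(t)-B(t)\\+\int_0^t\big(\dot B(s)-\Phi'(t-s)\big)_+ds .
\end{multline}
Integrating in $t$ and using \eqref{eq:L} and \eqref{eq:Lambda} gives \eqref{eq:cost}.
\end{proof}

\section{TRANSIENT AND ASYMPTOTIC PERFORMANCE}\label{sec:perf}
It remains to choose the schedule. We send a copy of the demand down a virtual road whose Lax--Hopf kernel is $\Psi$. Each vehicle is scheduled at a weighted average of its passage times along that road.

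Let $\psi$ be the inverse of $\Psi$ on $\mathbb R_+$. It is continuous and concave, with $\psi(0)=0$, $\psi'\ge1/C$ and $\psi(x)/x\to1/C$ as $x\to\infty$. For a nondecreasing function $b$ and a position $\xi>0$, put
$$S_\xi b(n)=\sup_{0\le k\le n}\Big\{b(k)+\xi\,\psi\Big(\frac{n-k}{\xi}\Big)\Big\}.$$
Then $S_\xi b\ge b$, and $S_\xi b$ is a schedule if $b\ge a$. Concavity of $\psi$ gives, for $h>0$ and $p\ge0$,
\begin{equation}\label{eq:semi}
S_{\xi+h}b\big(n+h\Psi(p)\big)\ge S_\xi b(n)+hp .
\end{equation}
In particular, $S_\xi b$ is nondecreasing in $\xi$, and $S_hS_\xi b\le S_{\xi+h}b$. Define
$$\bar S_\zeta b=\int_0^\zeta\frac{\ee^\xi}{\ee^\zeta-1}\,S_\xi b\;d\xi .$$
For a finite demand, write $W_b(\xi)=\int_0^m(S_\xi b-b)\,dn$.

\begin{Lemma}\label{lem:opt}
Every finite demand has $J^*\ge\tau m+W_a(1)$.
\end{Lemma}
\begin{proof}
Suppose that $N(t)\ge n>k$ in a relaxed trajectory. Taking $s=a(k)$ in \eqref{eq:cutbound} gives $t\ge a(k)+\tau+\psi(n-k)$. By left-continuity of $a$, this also holds for $k=n$. So $N$ reaches $n$ no earlier than $\tau+S_1a(n)$. Now compute the area between $A$ and $N$ by integrating over $n$.
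\end{proof}

\begin{Lemma}\label{lem:mix}
Let $b$ be nondecreasing and $\bar b=\bar S_\zeta b$. At almost every label,
$$\bar b-b+E(\bar b')\le\rho_\zeta\,(S_\zeta b-b).$$
\end{Lemma}
\begin{proof}
Let $n$ be an interior label at which the monotone function $\bar b$ is differentiable. Put $v_\xi=S_\xi b(n)-b(n)$ and $\bar v=\bar b(n)-b(n)$. The density $\omega(\xi)=\ee^\xi/(\ee^\zeta-1)$ is at most $\rho_\zeta$ on $[0,\zeta]$. For $p\ge0$ and small $h>0$, inequality \eqref{eq:semi} gives
\begin{align*}
\bar b\big(n+h\Psi(p)\big)-b(n)&\ge\int_h^\zeta\omega(\xi)\,(v_{\xi-h}+hp)\,d\xi\\
&\ge\ee^h(\bar v-h\rho_\zeta v_\zeta)+hp(1-h\rho_\zeta).
\end{align*}
Subtract $\bar v$, divide by $h$ and let $h\to0$. We obtain
$$\Psi(p)\,\bar b'(n)\ge\bar v-\rho_\zeta v_\zeta+p .$$
Since $p\geq0$ is arbitrary, the claim follows from \eqref{eq:E}.
\end{proof}

\subsection{Transient performance}
We prove Theorem \ref{th:main}(i). By \eqref{eq:cost} and the two lemmas, the schedule $\bar a=\bar S_1a$ already attains the factor $\rho$, with $(\rho-1)\tau$ per vehicle to spare. We spend this margin on shorter headways, in order to obtain (ii) as well. Define
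\begin{align*}
\Delta&=\rho\,(S_1a-a)-(\bar a-a)+(\rho-1)\tau,\\
\gamma(n)&=\min\{\gamma>0:E(\gamma)\le\Delta(n)\},\\
b(n)&=\sup_{0\le k\le n}\Big\{a(k)+\int_k^n\gamma\Big\}.
\end{align*}
Since $\Delta\ge(\rho-1)\tau>0$, the function $\gamma$ is well defined, measurable, bounded and at least $1/C$. So $b$ is a schedule, and the rule is prompt.

Lemma \ref{lem:mix} gives $\gamma\le\bar a'$ almost everywhere. As $\bar a\ge a$ is nondecreasing, it follows that $b\le\bar a$. Moreover, $b(n)-\int_0^n\gamma$ is nondecreasing, so $E(b')\le E(\gamma)\le\Delta$ almost everywhere. Hence the policy of Proposition \ref{prop:red} satisfies
$$J\le\tau m+\int_0^m(\bar a-a+\Delta)\,dn=\rho\big(\tau m+W_a(1)\big).$$
By Lemma \ref{lem:opt}, this is at most $\rho J^*$.

\subsection{Asymptotic performance}
We prove Theorem \ref{th:main}(ii) for the same policy. There is an $n_0$ such that $a(n)-n/\bar\lambda$ is constant for $n>n_0$. Put $E_0=E(1/\bar\lambda)$.

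In $S_\xi a(n)-a(n)$, the terms with $k\le n_0$ tend to $-\infty$ uniformly as $n\to\infty$, because $1/C<1/\bar\lambda$. The supremum of the other terms tends to
$$\sup_{x\ge0}\{\xi\psi(x/\xi)-x/\bar\lambda\}=\xi E_0 .$$
Since $\int_0^1\xi\ee^\xi d\xi=1$, dominated convergence gives $\bar a-a\to(\rho-1)E_0$. Hence $\Delta\to E_0+(\rho-1)\tau$. As $E$ is continuous at $1/\bar\lambda$, we get $\limsup\gamma<1/\bar\lambda$.

Thus $a(k)-\int_0^k\gamma$ eventually increases to infinity, and $b(n)=a(n)$ for all large $n$. So $B=A$ and $\dot B=\bar\lambda$ after some time $t'$. For $t>t'$, \eqref{eq:content} and \eqref{eq:L} yield
$$A(t)-N(t)\le L(\bar\lambda)+\int_0^{t'}\big(C-\Phi'(t-s)\big)\,ds,$$
and the integral tends to zero. Conversely, \eqref{eq:cutbound} gives $\liminf(A-N)\ge\bar\lambda p-\Phi(p)$ for every $p$. The supremum over $p$ is $L(\bar\lambda)$. This completes the proof of Theorem \ref{th:main}.

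\subsection{Robustness to wrong forecasts}
\begin{Lemma}\label{lem:var}
Consider a finite demand.
\begin{enumerate}
\item[(a)] Every schedule $b$ satisfies $W_b(\xi)\le\xi\Lambda(b)$.
\item[(b)] Some schedule $b^*\le S_1a$ satisfies
$$\int_0^m(b^*-a)\,dn+\Lambda(b^*)\le W_a(1).$$
\item[(c)] For $\xi\ge1$, we have $W_a(\xi)\le\xi W_a(1)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $b$ be strictly increasing, with count $B$. Inverting the definition of $S_\xi$ shows that the count of $S_\xi b$ is
\begin{equation}\label{eq:count}
\min_s\big\{B(s)+\xi\Psi\big((t-s)/\xi\big)\big\}.
\end{equation}
If $b$ is a schedule, put
$$Q_\xi(t)=\int_{-\infty}^t\big(\dot B(s)-\Psi'((t-s)/\xi)\big)_+ds .$$
By \eqref{eq:L} and \eqref{eq:Lambda}, $\int Q_\xi\,dt=\xi\Lambda(b)$.

(a) For all $s$ we have $B(t)-B(s)-\xi\Psi((t-s)/\xi)\le Q_\xi(t)$. Maximize over $s$, use \eqref{eq:count} and integrate in $t$.

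(b) Let $M$ be the count of $S_1a$, and set
$$B(s)=\max_{q\geq s}\{M(q)-\Psi(q-s)\}.$$
This function is nondecreasing and $C$-Lipschitz, and $M\le B\le A$ by \eqref{eq:count}. So it is the count of the schedule $b^*(n)=\min\{t\ge0:B(t)\ge n\}$, and $b^*\le S_1a$.

By convexity of $\Psi$, the largest maximizer $q(s)$ is nondecreasing. Wherever $B$ is differentiable, $\dot B(s)$ is a subgradient of $\Psi$ at $q(s)-s$. Fix $t$ and let $s_0=\sup\{s:q(s)\le t\}$. This is finite and at most $t$, since $q(s)\geq s$, with equality for $s<0$. Then $\dot B(s)-\Psi'(t-s)$ is almost everywhere nonpositive before $s_0$ and nonnegative after it. Therefore
$$Q_1(t)=B(t)-B(s_0)-\Psi(t-s_0)\le B(t)-M(t).$$
Integrating gives $\Lambda(b^*)\le\int_0^m(S_1a-b^*)\,dn$, which is (b).

(c) Since $S_\xi a\le S_\xi b^*$, part (a) gives $W_a(\xi)\le\int_0^m(b^*-a)\,dn+\xi\Lambda(b^*)$. Now apply (b).
\end{proof}

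We prove Theorem \ref{th:forecast}(i). Let $\hat b$ be the schedule of Lemma \ref{lem:var}(b) for the forecast $\hat A$, extended by $+\infty$ to larger labels. For the actual demand, put
$$b=(\hat b\vee a)\wedge S_1a$$
and use the schedule $\bar S_\zeta b$. This rule is prompt. By \eqref{eq:cost} and Lemma \ref{lem:mix},
\begin{equation}\label{eq:fc}
J-\tau m\le\int_0^m(b-a)\,dn+\rho_\zeta W_b(\zeta).
\end{equation}
If $A=\hat A$, then $b=\hat b$. Since $\zeta\rho_\zeta\ge1$, parts (a) and (b) of Lemma \ref{lem:var} bound the right side of \eqref{eq:fc} by $\zeta\rho_\zeta W_a(1)$.

For any finite demand we have $S_\zeta b\le S_\zeta S_1a\le S_{1+\zeta}a$. So the right side of \eqref{eq:fc} is at most
$$\rho_\zeta\int_0^m(S_\zeta b-a)\,dn\le\rho_\zeta W_a(1+\zeta).$$
By part (c), this is at most $(1+\zeta)\rho_\zeta W_a(1)$. In both cases Lemma \ref{lem:opt} completes the proof.

\subsection{Lower bounds}\label{sec:lower}
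We prove Theorem \ref{th:forecast}(ii), allowing relaxed trajectories and randomization. Its case $\zeta=1$ gives Theorem \ref{th:lower}.

For $\epsilon\in(0,1)$, take two parallel links with
$$\mu_1(x)=(x/\epsilon^2)\wedge1,\qquad\mu_2(x)=x\wedge1 .$$
For $H\ge0$, let $\lambda_H$ equal $2$ on $[0,\epsilon]$, then $1$ until time $\epsilon+H$, and $0$ afterwards. One may send everything along link 1, or divert the initial excess $\epsilon$ to link 2. These two routings give
\begin{equation}\label{eq:optH}
J^*\le\epsilon\big((H\wedge1)+\epsilon(H+3)\big).
\end{equation}

Under a causal policy, $z(h)=U_2(\epsilon+h)/\epsilon$ is the same for all $H\ge h$. Every vehicle that enters link 2 spends at least one time unit there. At time $\epsilon+h$, with $h\le H$, at least $\epsilon(1-z(h))_+$ vehicles have neither entered link 2 nor left link 1. Hence $J\ge\epsilon F(H)$, where
$$F(H)=z(H)+\int_0^H(1-z(h))_+\,dh .$$
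The function $F$ is nondecreasing, and
$$\int_0^\infty\!\ee^{-H}F(H)\,dH=\int_0^\infty\!\ee^{-h}\big(z+(1-z)_+\big)\,dh\ge1 .$$
Both properties are preserved by taking expectations.

Let $c=\zeta\rho_\zeta$ and take $\lambda_{\hat H}$ as the forecast. Suppose that the ratio is at most $c$ on the forecast and at most $R<\rho_\zeta$ on every $\lambda_H$. Using \eqref{eq:optH}, and $F(H)\le F(\hat H)$ for $H\le\hat H$, we obtain
$$1\le\int_0^\infty\ee^{-H}(RH\wedge c)\,dH+R\ee^{-\hat H}+O(\epsilon).$$
The implied constant depends only on $R$ and $\hat H$. The integral equals $R(1-\ee^{-c/R})$. It is strictly increasing in $R$ and equals $1$ at $R=\rho_\zeta$. Taking $\hat H$ large and then $\epsilon$ small gives a contradiction.

The bound also holds for smooth, strictly concave flow-density functions, as assumed in \cite{MC}. Replace each $\mu_i$ by such a function lying between $(1-\delta)\mu_i$ and $\mu_i$. This preserves $J\ge\epsilon F(H)$ and adds $O(\delta(1+H)^2)$ to \eqref{eq:optH}. It suffices to take $\delta=\epsilon^2$.

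We close with the examples for Remark \ref{rem:limits}. All their links are point queues, and $k\ge4$.

\emph{Two origins.} Let $\epsilon=k^{-2}$. Take links $(o_1,d)$, $(o_1,o_2)$ and $(o_2,d)$, with capacity $1$ and free-flow times $k$, $1$ and $\epsilon^2$. Feed $o_1$ at rate $1$ during $[0,\epsilon]$. If at least half of this mass takes the direct link, send nothing more. Then $J\ge k\epsilon/2$ and $J^*\le2\epsilon$. Otherwise, feed $o_2$ at rate $1$ for the next $1/\epsilon$ time units. A mass of at least $\epsilon/2$ stays in the network throughout, so $J\ge1/2$, while $J^*\le(k+1)\epsilon$. In both cases the ratio is at least $k/4$.

\emph{Feedback from outflows only.} Take two parallel links with $(\tau_1,C_1)=(1,1)$ and $(\tau_2,C_2)=(k,k^3)$. Let the demand have rate $1$ or $k^3$ during $[0,1]$. No vehicle leaves a link in this interval, so the share $z$ sent to link 2 is the same for both demands. At rate $1$ we have $J\ge zk$ and $J^*\le1$. At rate $k^3$ we have $J\ge(1-z)^2k^6/2$ and $J^*\le k^4$. One of the two ratios is at least $k/2$.

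\section{CONCLUSIONS}\label{sec:end}
On known, initially empty kinematic-wave networks with one origin, one destination and no spillback, ignorance of the demand costs a worst-case factor of exactly $\ee/(\ee-1)$. Two parallel links are already the worst case. Routing alone attains this factor, together with asymptotic social optimality for demands that settle below capacity. On acyclic networks with logit drivers who respond at once, tolls suffice.

Several questions are not settled here. One is the sharp factor for the one-cell link dynamics of \cite{MC}, to which Lemma \ref{lem:cont} does not apply. Another is whether routing alone still suffices when queues spill back. A third is how much communication between junctions the optimal factor requires.

\begin{thebibliography}{99}
\bibitem{Beckmann} M.~Beckmann, C.B.~McGuire, and C.B.~Winsten, {\em Studies in the Economics of Transportation}, Yale University Press, 1956.
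\bibitem{ComoSavla} G.~Como, K.~Savla, D.~Acemoglu, M.A.~Dahleh, and E.~Frazzoli, ``Stability analysis of transportation networks with multiscale driver decisions,'' {\em SIAM J.~Control Optim.}, vol.~51, no.~1, 2013.
\bibitem{MC} R.~Maggistro and G.~Como, ``Stability and optimality of multi-scale transportation networks with distributed dynamic tolls,'' arXiv:1803.07959, 2018.
\bibitem{CM} G.~Como and R.~Maggistro, ``Distributed dynamic pricing of multiscale transportation networks,'' {\em IEEE Trans.~Autom.~Control}, vol.~67, no.~4, 2022.
\bibitem{Merchant} D.K.~Merchant and G.L.~Nemhauser, ``A model and an algorithm for the dynamic traffic assignment problems,'' {\em Transp.~Sci.}, vol.~12, no.~3, 1978.
\bibitem{Zil} A.K.~Ziliaskopoulos, ``A linear programming model for the single destination system optimum dynamic traffic assignment problem,'' {\em Transp.~Sci.}, vol.~34, no.~1, 2000.
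\bibitem{CLS} G.~Como, E.~Lovisari, and K.~Savla, ``Convexity and robustness of dynamic traffic assignment and freeway network control,'' {\em Transp.~Res.~B}, vol.~91, 2016.
\bibitem{FF} L.R.~Ford and D.R.~Fulkerson, ``Constructing maximal dynamic flows from static flows,'' {\em Oper.~Res.}, vol.~6, no.~3, 1958.
\bibitem{Gale} D.~Gale, ``Transient flows in networks,'' {\em Michigan Math.~J.}, vol.~6, no.~1, 1959.
\bibitem{BS} N.~Baumann and M.~Skutella, ``Earliest arrival flows with multiple sources,'' {\em Math.~Oper.~Res.}, vol.~34, no.~2, 2009.
\bibitem{Zheng} H.~Zheng, Y.-C.~Chiu, and P.B.~Mirchandani, ``On the system optimum dynamic traffic assignment and earliest arrival flow problems,'' {\em Transp.~Sci.}, vol.~49, no.~1, 2015.
\bibitem{FO} D.~Frascaria and N.~Olver, ``Algorithms for flows over time with scheduling costs,'' arXiv:1912.00082, 2019.
\bibitem{GHS} L.~Graf, T.~Harks, and J.~Schwarz, ``Tolls for dynamic equilibrium flows,'' arXiv:2608.12136, 2026.
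\bibitem{Jalota} D.~Jalota, D.~Paccagnan, M.~Schiffer, and M.~Pavone, ``Online traffic routing: Deterministic limits and data-driven enhancements,'' arXiv:2109.08706, 2021.
\bibitem{BCP} N.~Bansal, H.-L.~Chan, and K.~Pruhs, ``Speed scaling with an arbitrary power function,'' {\em ACM Trans.~Algorithms}, vol.~9, no.~2, 2013.
\bibitem{KMMO} A.R.~Karlin, M.S.~Manasse, L.A.~McGeoch, and S.~Owicki, ``Competitive randomized algorithms for nonuniform problems,'' {\em Algorithmica}, vol.~11, no.~6, 1994.
\bibitem{KKR} A.R.~Karlin, C.~Kenyon, and D.~Randall, ``Dynamic TCP acknowledgment and other stories about $e/(e-1)$,'' {\em Algorithmica}, vol.~36, no.~3, 2003.
\bibitem{PSK} M.~Purohit, Z.~Svitkina, and R.~Kumar, ``Improving online algorithms via ML predictions,'' {\em NeurIPS}, 2018.
\bibitem{WZ} A.~Wei and F.~Zhang, ``Optimal robustness-consistency trade-offs for learning-augmented online algorithms,'' {\em NeurIPS}, 2020.
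\bibitem{Daganzo} C.F.~Daganzo, ``A variational formulation of kinematic waves: Basic theory and complex boundary conditions,'' {\em Transp.~Res.~B}, vol.~39, no.~2, 2005.
\bibitem{BH} A.~Bressan and K.~Han, ``Optima and equilibria for a model of traffic flow,'' {\em SIAM J.~Math.~Anal.}, vol.~43, no.~5, 2011.
\bibitem{Yang} H.~Yang, ``System optimum, stochastic user equilibrium, and optimal link tolls,'' {\em Transp.~Sci.}, vol.~33, no.~4, 1999.
\bibitem{Hoffman} A.J.~Hoffman, ``On simple linear programming problems,'' in {\em Convexity}, Proc.~Sympos.~Pure Math., vol.~7, AMS, 1963.
\bibitem{BF} F.~Baccelli and S.~Foss, ``Ergodicity of Jackson-type queueing networks,'' {\em Queueing Syst.}, vol.~17, 1994.
\end{thebibliography}
\end{document}
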